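# On unconditional descriptions of m-term approximation classes for Schauder bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen compared the $m$-term approximation classes $\mathcal A^\alpha_s$ of a quasi-normed Schauder basis with Lorentz spaces. For a basis with an upper $\ell_{p,1}$ and a lower $\ell_{q,\infty}$ estimate, their comparison loses $1/p-1/q$ in the rate. We ask whether the loss can be reduced by using any other space that has an unconditional basis and contains the span of the given basis densely.

For every quasi-normed Schauder basis of a Hilbert space we prove the following. If $\alpha\ge1$, $1/\tau=\alpha+1/2$ and $s\le\tau$, then $\mathcal A^\alpha_s$ either is the Lorentz space of Stechkin's theorem or has no unconditional basis at all. This is false for every $\alpha<1$. For $1\le p<q<\infty$ we construct a basis of $\ell_p$ for which the least possible loss is $0$ when $\alpha<1-1/q$, and the full $1/p-1/q$ when $\alpha>1-1/q$. We also construct a basis of Hilbert space none of whose approximation classes has an unconditional basis.

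*Key words and phrases:* non-linear approximation, approximation class, smoothness space, Schauder basis, unconditional basis, Stechkin's theorem.

## 1. Introduction

Fix a complex Banach space $X$ with a Schauder basis $\mathcal S=\{g_k\}$ that is quasi-normed, meaning $\|g_k\|\asymp1$. Write $c(f)=\{c_k(f)\}$ for the coefficients of $f$. Let $\Sigma_m$ be the set of vectors with at most $m$ non-zero coefficients, and put
$$\sigma_m(f)=\inf_{g\in\Sigma_m}\|f-g\|.$$
For $\alpha,\tau>0$ and $0<s\le\infty$, the *approximation class* $\mathcal A^\alpha_s$ and the *smoothness space* $\mathcal K^\tau_s$ consist of the $f\in X$ for which, respectively,
$$\|f\|_{\mathcal A^\alpha_s}=\|f\|+\big\|\{2^{j\alpha}\sigma_{2^j}(f)\}_{j\ge0}\big\|_{s},\qquad \|f\|_{\mathcal K^\tau_s}=\|c(f)\|_{\tau,s}$$
is finite. Here $\|c\|_{\tau,s}\asymp\|\{2^{j/\tau}c^*_{2^j}\}_{j\ge0}\|_s$ is the Lorentz quasi-norm, and $c^*$ is the decreasing rearrangement of $|c|$.

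For an orthonormal basis, Stechkin [20] and DeVore and Temlyakov [5] obtained the identity
$$\mathcal A^\alpha_s=\mathcal K^\tau_s,\qquad 1/\tau=\alpha+1/2. \tag{1}$$
For other bases there is the following substitute.

**Theorem 1.1** ([10, Theorem 3.1]). *Suppose that $1\le p\le q\le\infty$ and*
$$\|c(f)\|_{q,\infty}\lesssim\|f\|\lesssim\|c(f)\|_{p,1}. \tag{2}$$
*Then $\mathcal K^{\tau_p}_s\hookrightarrow\mathcal A^\alpha_s\hookrightarrow\mathcal K^{\tau_q}_s$, where $1/\tau_p=\alpha+1/p$ and $1/\tau_q=\alpha+1/q$.*

In particular, $Z=\mathcal K_s^{\tau_p}$ satisfies
$$\mathcal A^\beta_s\hookrightarrow Z\hookrightarrow\mathcal A^\alpha_s \tag{3}$$
with the loss $\beta-\alpha=1/p-1/q$.

Gribonval and Nielsen suggest in [10, Section 4] that the loss may be due to the family $\mathcal K^\tau_s$ being too small, and they go on to use weighted Lorentz spaces. Garrigós, Hernández and de Natividade [8] found optimal embeddings in that larger family for unconditional bases. Berasategui, Berná and García [4] extended such embeddings to truncation quasi-greedy bases.

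All these spaces are defined by the sizes of the coefficients in $\mathcal S$ itself. When $\mathcal S$ is conditional, one may hope to do better with the sizes of the coefficients in some other basis. We therefore let $Z$ in (3) be any quasi-Banach space with an unconditional basis in which the span of $\mathcal S$ is dense. We know of no earlier lower bounds for the loss in this generality.

Section 3 contains the basic lower bound. In Section 4 we treat all quasi-normed Schauder bases of a Hilbert space. For $\alpha>1-1/q$ and $s\le\tau$, we prove that $\mathcal A^\alpha_s$ has an unconditional basis only if (1) holds. In Section 5 we construct, for $1\le p<q<\infty$, a basis for which the loss in Theorem 1.1 can be removed when $\alpha<1-1/q$ and cannot be reduced when $\alpha>1-1/q$. Section 6 treats Babenko's basis, and a basis for which some loss is unavoidable at every rate.

## 2. Notations and definitions

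Equalities between spaces include equivalence of quasi-norms. We use two standard facts [17]. First,
$$\|g\|_{\mathcal A^\alpha_s}\lesssim m^\alpha\|g\|,\qquad g\in\Sigma_m. \tag{4}$$
Second, every $f\in\mathcal A^\alpha_s$ has a representation
$$f=\sum_{i\ge0}f_i,\qquad f_i\in\Sigma_{2^i},\qquad \big\|\{2^{i\alpha}\|f_i\|\}\big\|_s\lesssim\|f\|_{\mathcal A^\alpha_s}. \tag{5}$$
The series converges in $X$, and in $\mathcal A^\alpha_s$ if $s<\infty$.

**Definition 2.1.** An *unconditional smoothness space* is a quasi-Banach space $Z\hookrightarrow X$ that has an unconditional basis and contains $\operatorname{span}\mathcal S$ as a dense subspace.

We denote the normalized unconditional basis by $\{z_t\}$ and the coefficients in it by $a(f)=\{a_t(f)\}$. Recall that if $|b_t|\le|a_t(f)|$ for all $t$, then $\sum b_tz_t$ converges and has quasi-norm $\lesssim\|f\|_Z$ (see [1]).

**Definition 2.2.** The basis $\mathcal S$ is *$p$-resistant* if there is $\delta>0$ with the following property. For every finite $\Lambda\neq\emptyset$ there is $y\in\mathbb C^\Lambda$ with $\|y\|_\infty\le1$ such that every $f\in X$ with $c(f)|_\Lambda=y$ satisfies
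$$\sigma_m(f)\ge\delta|\Lambda|^{1/p},\qquad 0\le m\le|\Lambda|/8 .$$

We pass from Bernstein inequalities to embeddings by the following routine lemma.

**Lemma 2.1.** *Let $T$ map $X$ to sequences, with $|T(f+g)|\le|Tf|+|Tg|$ and $\|Tf\|_\infty\lesssim\|f\|$. Let $0\le\alpha_0<\alpha<\alpha_1$, and suppose that*
$$(Tg)^*_n\lesssim n^{-1/p}(m/n)^{\alpha_l}\|g\|,\qquad g\in\Sigma_m,\quad m,n\ge1,\quad l=0,1.$$
*Then $\|Tf\|_{\tau,s}\lesssim\|f\|_{\mathcal A^\alpha_s}$ for $1/\tau=\alpha+1/p$ and $0<s\le\infty$.*

*Proof.* By (5), $|Tf|\le\sum_i|Tf_i|$. Given $j$, put $n_i=1+\lfloor\delta2^{j-\varepsilon|i-j|}\rfloor$, where $\delta\sum_{l\in\mathbb Z}2^{-\varepsilon|l|}<1$. Then $\sum_i(n_i-1)<2^j$, so $(Tf)^*_{2^j}\le\sum_i(Tf_i)^*_{n_i}$. Use $\alpha_1$ for $i\le j$ and $\alpha_0$ for $i>j$. If $\varepsilon$ is small, we get, for some $\varepsilon'>0$,
$$2^{j/\tau}(Tf)^*_{2^j}\lesssim\sum_i2^{-\varepsilon'|i-j|}\,2^{i\alpha}\|f_i\|.$$
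Now take $\ell_s$ quasi-norms. $\square$

## 3. A lower bound for unconditional smoothness spaces

**Proposition 3.1.** *Let $1\le p\le q<\infty$, and let $\mathcal S$ be $p$-resistant and satisfy the lower estimate in (2). Let $\alpha>1-1/q$, $1/\tau=\alpha+1/p$ and $0<s\le\infty$. Suppose that $Z\hookrightarrow\mathcal A^\alpha_s$ is an unconditional smoothness space with $\sup_k\|g_k\|_Z<\infty$. Then*
$$\|a(f)\|_{\tau,s}\lesssim\|f\|_Z,\qquad f\in Z, \tag{6}$$
*and, for all finite $\Lambda$ and all signs,*
$$\Big\|\sum_{k\in\Lambda}\pm g_k\Big\|_Z\gtrsim|\Lambda|^{\alpha+1/p}. \tag{7}$$

**Remark 3.1.** Step 1 below is the large coefficient technique of Kalton, Leránoz and Wojtaszczyk [13]; see also [2]. The selection in Step 2 is a familiar restricted invertibility argument, as in [12].

*Proof.* Choose $b$ with $1<1/b<\alpha+1/q$. Then $\tau<b<1$. The upper estimate in (2) always holds with exponent $1$, so Theorem 1.1 gives $\|c(f)\|_b\lesssim\|f\|_Z$.

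*Step 1: each $z_t$ has a large coefficient.* By unconditionality,
$$|a_t(g_k)|\le C,\qquad \sum_t|a_t(g_k)c_k(z_t)|\le C .$$
For the second bound, apply $c_k$ to $\sum_t\theta_ta_t(g_k)z_t$ with suitable unimodular $\theta_t$.

The identity $a_t(f)=\sum_kc_k(f)a_t(g_k)$ holds on $\operatorname{span}\mathcal S$, and both sides are continuous on $Z$. By density, the numbers $c_k(z_t)a_t(g_k)$ have sum $1$ over $k$. They are also bounded in $\ell_b$, uniformly in $t$. Since $b<1$, one of them, with index $k(t)$, has modulus $\gtrsim1$.

The two bounds above now show that $|c_{k(t)}(z_t)|\ge\delta$ for some $\delta>0$, and that the fibres of $t\mapsto k(t)$ have bounded size.

*Step 2.* We claim that there is $\varepsilon>0$ such that every finite set $A\ne\emptyset$ supports a vector
$$w=\sum_{t\in A}\theta_tz_t,\quad|\theta_t|\le1,\qquad\text{with}\quad\sigma_m(w)\ge\varepsilon|A|^{1/p}\ \text{ for } m\le\varepsilon|A|. \tag{8}$$
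After passing to a subset of proportional size, we may assume that $k(\cdot)$ is injective on $A$. The matrix $M_{ut}=c_{k(u)}(z_t)$, $u,t\in A$, has diagonal entries of modulus at least $\delta$. Its columns have $\ell_1$ norms at most a constant $C_1$.

Select the elements of $A$ independently with probability $\rho=\delta/(4C_1)$. Then discard each selected $u$ for which the sum of $|M_{ut}|$ over the selected $t\ne u$ exceeds $\delta/2$. The expected number discarded is at most $(2/\delta)\rho^2C_1|A|=\rho|A|/2$. So some outcome leaves a set $A'$ with $|A'|\ge\rho|A|/2$.

On $A'$ the matrix is diagonally dominant by rows, and its inverse has norm at most $2/\delta$ on $\ell_\infty$. Take $y$ from Definition 2.2 for $\Lambda=k(A')$. We can choose $\theta$, supported in $A'$ and with $|\theta_t|\le 1$, so that $c(w)|_\Lambda=(\delta/2)y$. This gives (8).

*Step 3: proof of (6).* Order the indices by decreasing $|a_t(f)|$. Let $A_j$ consist of those in positions $2^j,\dots,2^{j+1}-1$. Put $\mu_j=a(f)^*_{2^{j+1}}$, and let $w_j$ be given by (8) for $A_j$. For independent random signs $\epsilon_j$, the vector $F=\sum_{j\le J}\epsilon_j\mu_jw_j$ satisfies $\|F\|_{\mathcal A^\alpha_s}\lesssim\|f\|_Z$.

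If $F'$ is obtained from $F$ by reversing $\epsilon_j$, then
$$\sigma_m(F)+\sigma_m(F')\ge2\mu_j\sigma_{2m}(w_j).$$
Fix $j_0$ with $2^{1-j_0}\le\varepsilon$. For each $j_0\le j\le J$, it follows that $\sigma_{2^{j-j_0}}(F)\ge\varepsilon\mu_j2^{j/p}$ with probability at least $1/2$. Take the expectation of $\|F\|^s_{\mathcal A^\alpha_s}$, or use one $j$ at a time if $s=\infty$. Letting $J\to\infty$, we get
$$\big\|\{2^{j/\tau}\mu_j\}_{j\ge j_0}\big\|_s\lesssim\|f\|_Z.$$
The finitely many remaining terms are bounded by $\|a(f)\|_\infty\lesssim\|f\|_Z$.

*Step 4: proof of (7).* Let $f=\sum_{k\in\Lambda}\pm g_k$ and $N=|\Lambda|$. By (6), $\sup_k\|a(g_k)\|_1<\infty$, so $\|a(f)\|_1\lesssim N$. Also $c(f)=\sum_ta_t(f)c(z_t)$, and the $c(z_t)$ are bounded in $\ell_b$. We apply Hölder's inequality to the $n$ largest entries of $a(f)$ and (6) to the others:
$$N=\|c(f)\|_b^b\le C\|a(f)\|_b^b\le Cn^{1-b}N^b+C(n+1)^{1-b/\tau}\|f\|_Z^b .$$
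Take $n=\lfloor\varepsilon' N\rfloor$, with $\varepsilon'>0$ so small that the first term is at most $N/2$. Then $\|f\|_Z\gtrsim N^{1/\tau}$. $\square$

In a Hilbert space, resistance is automatic.

**Lemma 3.1.**

1. *Let $W\subset\mathbb C^n$ be a subspace with $\dim W\le n/4$, and let $y$ be uniformly distributed in the unit polydisc. With probability at least $1-(2/3)^n$, we have $\operatorname{dist}_{\ell_2}(y-v,W)\ge\sqrt n/100$ for all $v$ with at most $n/4$ non-zero entries.*
2. *Every quasi-normed Schauder basis of a Hilbert space is $2$-resistant.*

*Proof.* Put $\varepsilon=1/100$. There are at most $2^n$ subspaces $W+\mathbb C^\Gamma$ with $|\Gamma|\le n/4$, and each has real dimension at most $n$. In each of them, the ball of radius $\sqrt n$ has an $\varepsilon\sqrt n$-net of size at most $(3/\varepsilon)^n$. So the exceptional $y$ are covered by $(6/\varepsilon)^n$ balls of radius $2\varepsilon\sqrt n$. Each ball has volume $\pi^n(4\varepsilon^2n)^n/n!\le(4e\pi\varepsilon^2)^n$. The exceptional probability is thus at most $(24e\varepsilon)^n\le(2/3)^n$.

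For the second part, let $n=|\Lambda|$ and $B=\sup_k\|c_k\|<\infty$. The map $f\mapsto c(f)|_\Lambda$ has Hilbert–Schmidt norm at most $B\sqrt n$, so at most $n/4$ of its singular values exceed $2B$. Hence there is a subspace $W$ with $\dim W\le n/4$ and $\operatorname{dist}(c(f)|_\Lambda,W)\le2B\|f\|$ for all $f$. Choose $y$ by the first part, and apply this inequality to $f-g$ with $g\in\Sigma_m$. $\square$

## 4. Best m-term approximation with Schauder bases in a Hilbert space

**Theorem 4.1.** *Let $\mathcal S$ be a quasi-normed Schauder basis of a Hilbert space that satisfies the lower estimate in (2) with $q<\infty$. Let $\alpha>1-1/q$ and $1/\tau=\alpha+1/2$. For $0<s\le\tau$ the following are equivalent:*

1. *$\mathcal A^\alpha_s$ has an unconditional basis.*
2. *$\mathcal A^\alpha_s=\mathcal K^\tau_s$.*
3. *There is $\alpha_0<\alpha$ such that $\mathcal A^\beta_u=\mathcal K^{1/(\beta+1/2)}_u$ for all $\beta>\alpha_0$ and all $0<u\le\infty$.*

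*For $\tau<s<\infty$, condition 1 implies $\mathcal K^\tau_s\hookrightarrow\mathcal A^\alpha_s\hookrightarrow\mathcal K^r_r$ for every $r>\tau$.*

**Remark 4.1.**

1. By [11], every quasi-normed Schauder basis of a Hilbert space satisfies the lower estimate for some finite $q$. So for $\alpha\ge1$ the theorem applies to all such bases. Section 5 shows that this range cannot be enlarged.
2. We do not know whether condition 1 implies condition 2 when $\tau<s<\infty$.

Averaging over signs shows that $q\ge2$. Hence $\alpha>1/2$ and $\tau<1$. We need three lemmas. The first is a weighted form of Maurey's sampling argument [18].

**Lemma 4.1.** *Let $y=\sum_\nu y_\nu$, where $y_\nu\in\Sigma_{m_\nu}$, $m_\nu\ge1$ and $L=\sum_\nu\sqrt{m_\nu}\|y_\nu\|<\infty$. Then $\|y\|\le L$, and $\sigma_n(y)\le2L/\sqrt n$ for $n\ge1$.*

*Proof.* Keep each non-zero term independently with probability $p_\nu=\min\{1,n\|y_\nu\|/(2L\sqrt{m_\nu})\}$, and divide it by $p_\nu$ if it is kept. The expected number of basis vectors used is at most $n/2$. The expected squared error is at most $\sum_{p_\nu<1}\|y_\nu\|^2/p_\nu\le2L^2/n$. By Markov's inequality, some outcome uses at most $n$ vectors and has squared error at most $4L^2/n$. $\square$

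In particular, $\sigma_{2n}(f)\lesssim n^{-1/2}\sum_{k>n}c(f)^*_k$. Theorem 1.1 for the unit vectors of $\ell_1$ then gives the known embedding (compare [5])
$$\mathcal K^{1/(\beta+1/2)}_u\hookrightarrow\mathcal A^\beta_u,\qquad\beta>1/2,\quad0<u\le\infty. \tag{9}$$

For the next two lemmas, assume that $s<\infty$ and that $Z=\mathcal A^\alpha_s$ has a normalized unconditional basis $\{z_t\}$. By (5) and Lemma 3.1, Proposition 3.1 applies with $p=2$. Put $\gamma=\alpha-1+1/q>0$. From (4), (6) and the lower estimate we obtain, for $g\in\Sigma_m$,
$$\|a(g)\|_{\tau,s}\lesssim m^\alpha\|g\|,\qquad\|a(g)\|_1\lesssim\|c(g)\|_1\lesssim m^{\alpha-\gamma}\|g\|. \tag{10}$$
Fix representations $z_t=\sum_iz_{t,i}$ as in (5).

**Lemma 4.2.** *For $\tau<r<1$ we have $\|c(f)\|_r\lesssim\|a(f)\|_r$ on $Z$.*

**Lemma 4.3.** *If $s\le\tau$, there is $r\in(\tau,1)$ such that $\|a(f)\|_r\lesssim m^{1/r-1/2}\|f\|$ for all $m\ge1$ and $f\in\Sigma_m$.*

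*Proof of Lemma 4.2.* Interpolating the two bounds in (10) gives $\|a(z_{t,i})\|_r\lesssim2^{-i\varepsilon}$ for some $\varepsilon>0$. So there is $i_0$, independent of $t$, such that $v_t=\sum_{i>i_0}z_{t,i}$ satisfies $\|a(v_t)\|_r\le1/2$. The vectors $u_t=z_t-v_t$ are bounded and lie in $\Sigma_{2^{i_0+1}}$, so $\sup_t\|c(u_t)\|_r<\infty$.

Let $\mathbf Z,\mathbf U,\mathbf V$ be the matrices with columns $c(z_t)$, $c(u_t)$ and $a(v_t)$. They are bounded on $\ell_1$, and $\mathbf Z=\mathbf U+\mathbf Z\mathbf V$. The matrix $\mathbf U$ is bounded on $\ell_r$, and $\mathbf V$ has norm at most $1/2$ on both $\ell_1$ and $\ell_r$. Hence $\mathbf Z=\mathbf U\sum_{n\ge0}\mathbf V^n$ is bounded on $\ell_r$. Finally, $c(f)=\mathbf Za(f)$. $\square$

Lemma 4.3 at $r=\tau$ would be just (10). We need some $r>\tau$ in order to use Lemma 4.2, and we get it by an absorption argument of the kind used for reverse Hölder inequalities.

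*Proof of Lemma 4.3.* Let $r=\tau+\eta$ with $0<\eta\le(1-\tau)/2$, and let $R\ge1$. Both are chosen at the end. Until then, constants do not depend on $\eta$, $R$, $m$ or $f$.

Normalize $f\in\Sigma_m$ by $\|f\|=\sqrt m$. Since $s\le\tau$, (10) gives $\|a(f)\|_\tau^\tau\le Cm$. So $B=\|a(f)\|_r^r$ is finite, and we must show $B\lesssim m$.

For $\nu=(t,i)$ put
$$y_\nu=a_t(f)z_{t,i},\qquad m_\nu=2^i,\qquad w_\nu=m_\nu^\alpha\|y_\nu\|,\qquad h_\nu=\frac{\|y_\nu\|}{\sqrt{m_\nu}}=w_\nu m_\nu^{-1/\tau},$$
omitting zero terms. By (5) and $s\le\tau<r<1$,
$$\sum_\nu m_\nu h_\nu^r\le\sum_\nu w_\nu^r\le CB. \tag{11}$$
The series $f=\sum y_\nu$ and $a(f)=\sum a(y_\nu)$ converge absolutely, in $X$ and $\ell_1$ respectively.

*Step 1: truncation.* For $\lambda>0$ let
$$f_\lambda=\sum_{h_\nu>\lambda}y_\nu,\qquad n(\lambda)=\sum_{h_\nu>\lambda}m_\nu,\qquad L(\lambda)=m+\sum_{h_\nu\le\lambda}m_\nu h_\nu .$$
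The last two quantities are finite by (11), and $f_\lambda\in\Sigma_{n(\lambda)}$.

Apply Lemma 4.1 to the other representation $f_\lambda=f-\sum_{h_\nu\le\lambda}y_\nu$. It gives $\|f_\lambda\|\le L(\lambda)$ and $\sigma_n(f_\lambda)\le2L(\lambda)/\sqrt n$. As $\alpha>1/2$, it follows that $\|f_\lambda\|_Z\le Cn(\lambda)^{\alpha-1/2}L(\lambda)$. By (6) and Young's inequality,
$$\|a(f_\lambda)\|_\tau^\tau\le Cn(\lambda)^{1-\tau}L(\lambda)^\tau\le C\big(\lambda^\tau n(\lambda)+\lambda^{\tau-1}L(\lambda)\big).$$
We integrate term by term and use (11):
$$\int_1^\infty\lambda^{\eta-1}\|a(f_\lambda)\|_\tau^\tau\,d\lambda\le C\Big(\frac1r+\frac1{1-r}\Big)\sum_\nu m_\nu h_\nu^r+\frac{Cm}{1-r}\le C(B+m). \tag{12}$$

*Step 2: the discarded terms.* For $\xi>0$ define
$$N_\xi(a)=\sum_t\min\{|a_t|^\tau,\ \xi^{\tau-1}|a_t|\}.$$
This functional is countably subadditive, by concavity. By (10),
$$N_\xi(a(y_\nu))\le C\min\{w_\nu^\tau,\ \xi^{\tau-1}w_\nu m_\nu^{-\gamma}\}.$$
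Put $E_\nu=\int_{Rh_\nu}^\infty\xi^{\eta-1}N_\xi(a(y_\nu))\,d\xi$.

If $m_\nu\le R^\tau$, then $Rh_\nu\ge w_\nu$, and
$$E_\nu\le Cw_\nu\int_{w_\nu}^\infty\xi^{r-2}d\xi\le Cw_\nu^r.$$
If $m_\nu>R^\tau$, we integrate over all of $(0,\infty)$ and split at $\xi=w_\nu m_\nu^{-\gamma/(1-\tau)}$. This gives
$$E_\nu\le\frac C\eta\,w_\nu^r\,m_\nu^{-\gamma\eta/(1-\tau)}\le\frac C\eta\,R^{-\tau\gamma\eta}w_\nu^r .$$
With $D=R^\eta$, (11) now yields
$$\sum_\nu E_\nu\le C\big(1+\eta^{-1}D^{-\tau\gamma}\big)B. \tag{13}$$

*Step 3: absorption.* Integrating the $t$-th term of $N_\xi$ over $0<\xi<|a_t(f)|$ shows that
$$\frac B\eta\le\int_0^\infty\xi^{\eta-1}N_\xi(a(f))\,d\xi .$$
For $\xi\le R$ we use $N_\xi(a(f))\le\|a(f)\|^\tau_\tau\le Cm$. For $\xi>R$ we use
$$N_\xi(a(f))\le\|a(f_{\xi/R})\|_\tau^\tau+\sum_{Rh_\nu\le\xi}N_\xi(a(y_\nu)).$$
By (12) and (13), after multiplying by $\eta$,
$$B\le C_0\big(Dm+\eta D(B+m)+\eta B+D^{-\tau\gamma}B\big).$$
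First choose $D\ge1$ with $C_0D^{-\tau\gamma}\le1/4$. Then choose $\eta$ with $C_0\eta(D+1)\le1/4$, and set $R=D^{1/\eta}$. Since $B<\infty$, we conclude that $B\lesssim m$. $\square$

*Proof of Theorem 4.1.* The implications $3\Rightarrow2\Rightarrow1$ are clear.

$1\Rightarrow3$. Take $r$ from Lemma 4.3 and put $\alpha_0=1/r-1/2\in(1/2,\alpha)$. Lemmas 4.2 and 4.3 give
$$c(g)^*_n\lesssim n^{-1/2}(m/n)^{\alpha_0}\|g\|,\qquad g\in\Sigma_m .$$
The left side vanishes for $n>m$, so the same bound holds with any $\alpha_1>\alpha_0$. Lemma 2.1 gives $\mathcal A^\beta_u\hookrightarrow\mathcal K_u^{1/(\beta+1/2)}$ for $\beta>\alpha_0$, and (9) is the converse.

The statement for $\tau<s<\infty$ follows from (9), (6) and Lemma 4.2. $\square$

## 5. Sharpness results

Let $1\le p<q<\infty$. Let $\mathcal D$ be the family of dyadic intervals of $\mathbb N_0=\{0,1,\dots\}$ of length at least $2$. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. In $X=\ell_p(\mathcal D)$, with unit vectors $e_I$, define
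$$g_k=\sum_{I\in\mathcal D}|I|^{1/q-1}h_I(k)\,e_I,\qquad Tx(k)=\Big(\sum_{I\ni k}\frac{|x_I|^p}{|I|}\Big)^{1/p},\qquad k\in\mathbb N_0 .$$

**Theorem 5.1.** *The system $\{g_k\}$ is a quasi-normed Schauder basis of $X$ satisfying (2). Let $0<s<\infty$.*

1. *If $0<\alpha<1-1/q$ and $1/\tau=\alpha+1/p$, then $\|x\|_{\mathcal A^\alpha_s}\asymp\|Tx\|_{\tau,s}$ for $x\in X$. In particular, $\{e_I\}$ is an unconditional basis of $\mathcal A^\alpha_s$.*
2. *If $\alpha>1-1/q$, then an unconditional smoothness space $Z$ with $\mathcal A^\beta_s\hookrightarrow Z\hookrightarrow\mathcal A^\alpha_s$ exists if and only if*
$$\beta-\alpha\ge\frac1p-\frac1q.$$

**Remark 5.1.**

1. Given $\alpha<1$, take $p=2$ and $q>2$ with $\alpha<1-1/q$. Then $\mathcal A^\alpha_s$ has an unconditional basis, but (1) fails, by (4) and (14) below. So neither the threshold $1-1/q$ in Theorem 4.1, for $q>2$, nor the threshold $1$ in Remark 4.1 can be lowered.
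2. Building conditional bases from Haar matrices goes back to Olevskii [15]. The direct estimate in part 1 follows an argument of Frazier and Jawerth [7]. The threshold can be written $1/p-1/q=1/\tau-1$, which is the critical line for the Haar system in Besov spaces of smoothness $1/p-1/q$ and integrability $\tau$ (see [16]).

*Proof of Theorem 5.1.*

*The basis property.* Put $c(x)=\sum_Ix_I|I|^{-1/q}h_I$. Since $\{|I|^{-1/2}h_I\}$ is an orthonormal basis of $\ell_2(\mathbb N_0)$, we have $c_l(g_k)=\delta_{kl}$ and
$$\sum_kh_I(k)g_k=|I|^{1/q}e_I,\qquad x_I=|I|^{1/q-1}\sum_kh_I(k)c_k(x). \tag{14}$$
So the $g_k$, which all have the same norm, span a dense subspace.

In the basis $\{e_I\}$, the $n$-th partial sum operator has entries
$$|I|^{1/q-1}|J|^{-1/q}\sum_{k<n}h_I(k)h_J(k).$$
An entry equals $\delta_{IJ}$ or $0$ unless both $I$ and $J$ contain $\{n-1,n\}$. There is at most one such interval of each length. For two of them, of lengths $2^i$ and $2^j$, the entry has modulus at most $2^{-|i-j|\min(1/q,1-1/q)}$. The partial sum operators are therefore uniformly bounded.

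*The estimates (2).* By (14) and Hölder's inequality,
$$\|x\|^p\le\sum_{j\ge1}2^{j(p/q-1)}\|c(x)\|_p^p,$$
which gives the upper estimate. Let $c^{(j)}$ be the part of $c(x)$ that comes from intervals of length $2^j$. Then
$$\|c^{(j)}\|_p\le2^{j(1/p-1/q)}\|x\|,\qquad\|c^{(j)}\|_\infty\le2^{-j/q}\|x\|.$$
Using the first bound for $j\le l$ and the second for $j>l$, we get $c(x)^*_{2^l}\lesssim2^{-l/q}\|x\|$.

*Part 2.* The sequence $c^{(j)}$ is constant on the halves of the intervals of length $2^j$, so its $p$-variation is at most $4\cdot2^{-j/q}\|x\|$. Summing over $j$,
$$\Big(\sum_i|c_{k_{i+1}}(x)-c_{k_i}(x)|^p\Big)^{1/p}\lesssim\|x\|\qquad\text{whenever }k_1<k_2<\cdots.$$
Let $y$ take the values $\pm1$ alternately on $\Lambda$. Changing $m$ coefficients leaves at least $|\Lambda|-1-2m$ jumps of size $2$. For $|\Lambda|\ge2$ and $m\le|\Lambda|/8$, this number is at least $|\Lambda|/4$. The case $|\Lambda|=1$ is trivial, so the basis is $p$-resistant.

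If $Z$ exists, then (7), (4) and (14) give, for every $I$,
$$|I|^{\alpha+1/p}\lesssim\Big\|\sum_kh_I(k)g_k\Big\|_Z\lesssim|I|^{\beta+1/q}.$$
Hence $\beta-\alpha\ge1/p-1/q$. Conversely, for such $\beta$, Theorem 1.1 shows that $Z=\mathcal K^{\tau_p}_s$ works.

*Part 1, direct estimate.* Let $\Omega$ be a set of $m$ points at which $Tx$ takes its largest values. The intervals with $|I\cap\Omega|>|I|/2$ cover at most $2m$ points, and $e_I\in\operatorname{span}\{g_k:k\in I\}$. Hence
$$\sigma_{2m}(x)^p\le\sum_{|I\cap\Omega|\le|I|/2}|x_I|^p\le2\sum_{k\notin\Omega}Tx(k)^p .$$
Also $\|Tx\|_p=\|x\|$. Theorem 1.1 for the unit vectors of $\ell_p$ now gives $\|x\|_{\mathcal A^\alpha_s}\lesssim\|Tx\|_{\tau,s}$.

*Part 1, inverse estimate.* Suppose that $c=c(x)$ is supported in a set $\Lambda$ with $|\Lambda|\le m$. Put $\rho_I=|I\cap\Lambda|/|I|$. Fix $l\ge1$ and an interval $I$ with $\rho_I\le2^{-l}$, and let $\bar c$ be the mean of $c$ over $I$. Then
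$$\sum_{k\in I}|c_k|\le\sum_{k\in I\cap\Lambda}|c_k-\bar c|+\frac12\sum_{k\in I}|c_k|.$$
On $I$ we have $c-\bar c=\sum_{J\subseteq I}x_J|J|^{-1/q}h_J$. Therefore $\sum_{k\in I}|c_k|\le2\sum_{J\subseteq I}|J|^{1-1/q}\rho_J|x_J|$, and by (14),
$$|x_I|\le2\sum_{n\ge0}2^{-n(1-1/q)}\sum_{J\subseteq I,\ |J|=2^{-n}|I|}\rho_J|x_J| .$$

In the inner sum, $\rho_J\le1$ and $\sum_J\rho_J\le2^{n-l}$. So the $\ell_{p'}$ norm of these weights is at most $\min\{2^{n-l},2^{(n-l)(1-1/p)}\}$. For fixed $n$, each $J$ occurs for only one $I$. The inequalities of Hölder and Minkowski give
$$\Big(\sum_{\rho_I\le2^{-l}}|x_I|^p\Big)^{1/p}\le2\|x\|\sum_{n\ge0}2^{-n(1-1/q)}\min\{2^{n-l},2^{(n-l)(1-1/p)}\}\lesssim2^{-l(1-1/q)}\|x\|,$$
where the last step uses $p<q<\infty$.

The intervals with $\rho_I>2^{-l}$ cover at most $2^lm$ points. The left side above bounds the $\ell_p$ norm of $Tx$ off those points. Thus
$$(Tx)^*_{2^{l+1}m}\lesssim(2^lm)^{-1/p}\,2^{-l(1-1/q)}\|x\|.$$
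Together with $(Tx)^*_n\le n^{-1/p}\|x\|$, this verifies the hypothesis of Lemma 2.1 with $\alpha_0=0$ and $\alpha_1=1-1/q$. Hence $\|Tx\|_{\tau,s}\lesssim\|x\|_{\mathcal A^\alpha_s}$.

Finally, $Tx$ is monotone in the moduli $|x_I|$. Dominated convergence in $\ell_{\tau,s}$ shows that $\{e_I\}$ is an unconditional basis. $\square$

## 6. Examples

We first consider Babenko's conditional basis $g_k(t)=|t|^\gamma e^{ikt}$, $k=0,\pm1,\pm2,\dots$, of $L_2(-\pi,\pi)$, where $0<\gamma<1/2$ (see [3]).

**Corollary 6.1.** *For Babenko's basis, let $\alpha>1/2+\gamma$ and $0<s<\infty$. If an unconditional smoothness space satisfies (3), then $\beta-\alpha\ge\gamma$. In particular, $\mathcal A^\alpha_s$ has no unconditional basis.*

*Proof.* The inequalities of Hölder and Hausdorff–Young give the lower estimate in (2) whenever $1/q<1/2-\gamma$. So (7) holds with $p=2$. On the other hand,
$$\Big\|\sum_{k=1}^Ng_k\Big\|^2\lesssim\int_0^\pi t^{2\gamma}\min(N,1/t)^2\,dt\lesssim N^{1-2\gamma}.$$
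By (4), $N^{\alpha+1/2}\lesssim N^{\beta+1/2-\gamma}$. $\square$

Theorem 5.1 might suggest that an unconditional description always exists at low rates. It does not.

**Theorem 6.1.** *Let $2<q<\infty$. There is a quasi-normed Schauder basis of a Hilbert space, satisfying (2) with $p=2$ and this $q$, that has the following property. Let $\alpha,\beta>0$ and $0<s\le\infty$. If a quasi-Banach space $Z$ with an unconditional basis satisfies (3), then*
$$\beta-\alpha\ge\frac\alpha\beta\Big(\frac12-\frac1q\Big).$$
*In particular, none of the classes $\mathcal A^\alpha_s$ has an unconditional basis.*

The proof adapts the method of Gordon and Lewis [9], combined with large Euclidean sections as in [6]. It uses two classical theorems.

* Kashin's theorem [14]: there is $\delta>0$ such that, for each $n\in4\mathbb N$, some subspace $E\subset\mathbb C^n$ of dimension $3n/4$ satisfies $\|u\|_1\ge\delta\sqrt n\|u\|_2$ for all $u\in E$.
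* The little Grothendieck theorem (see [19]): for every bounded operator $U$ from $c_0$ to a Hilbert space, there is a probability vector $\mu$ with $\|U\theta\|^2\le4\|U\|^2\sum_t\mu_t|\theta_t|^2$.

*Proof.*

*The basis.* Let $X_0$ and $\{g_k\}$ be as in Section 5, with $p=2$. By (14) and Parseval's identity, $\|\sum c_kg_k\|\le\|c\|_2$. For $n\in4\mathbb N$ take $E$ as above. Put $W=E^\perp$, and let $\Pi$ be the orthogonal projection onto $E$. With Hilbert space tensor products, and unit vectors $\mathbf e_k$ of $\ell_2$, define
$$H_n=(\ell_2\otimes E)\oplus(X_0\otimes W),\qquad J_kv=\mathbf e_k\otimes\Pi v+g_k\otimes(v-\Pi v),\quad v\in\mathbb C^n .$$
Then $\|J_kv\|\asymp\|v\|_2$, and the ranges of the $J_k$ form a Schauder decomposition of $H_n$, with constants independent of $n$.

Let $b_1,\dots,b_n$ be the unit vectors of $\mathbb C^n$. The vectors $J_kb_\omega$, in lexicographic order, form a basis of $H_n$ with uniformly bounded basis constant. Let $\mathcal S$ be the union of these bases in $(\bigoplus_nH_n)_{\ell_2}$, enumerated so that each keeps its order. It is a quasi-normed Schauder basis. Moreover,
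$$\sum_\omega\Big\|\sum_kv_k(\omega)g_k\Big\|^2\le\Big\|\sum_kJ_kv_k\Big\|^2\le\sum_k\|v_k\|_2^2 .$$
Since $q>2$, the $\ell_{q,\infty}$ quasi-norm of a disjoint sum is at most a constant times the $\ell_2$ sum of the quasi-norms. So (2) follows from Theorem 5.1.

*Test vectors.* Put $d=1/2-1/q$. Let $I\in\mathcal D$ have large length $N$, and choose $n\in4\mathbb N$ with $n\asymp N^{d/\beta}$. Define $x(v)=N^{-1/2}\sum_kh_I(k)J_kv$, so that
$$\|x(v)\|^2=\|\Pi v\|_2^2+N^{-2d}\|v-\Pi v\|_2^2 .$$
The vector $x_\omega=x(\Pi b_\omega)$ is the difference of $x(b_\omega)\in\Sigma_N$ and a vector of $\Sigma_{nN}$ of norm at most $N^{-d}$. By (3) and (4), $\|x_\omega\|_Z\lesssim N^\beta$.

Let $y$ be uniformly distributed in the unit polydisc, and put $F=\sum_\omega y_\omega x_\omega=x(\Pi y)$. Suppose that $g\in\Sigma_{nN/8}$ has component $\sum_kJ_kv_k$ in $H_n$. Then at least half of the $v_k$ with $k\in I$ have at most $n/4$ non-zero entries. Also
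$$\|F-g\|^2\ge\sum_{k\in I}\big\|\Pi\big(N^{-1/2}h_I(k)y-v_k\big)\big\|_2^2.$$
By Lemma 3.1, with probability at least $1-(2/3)^n$,
$$\sigma_{nN/8}(F)\ge\sqrt n/200. \tag{15}$$

*Use of the unconditional basis.* Put $u_t=\{a_t(x_\omega)\}_\omega$ and $r_t=\|u_t\|_2$. The functional $v\mapsto a_t(x(\Pi v))$ vanishes on $W$, so $\overline{u_t}\in E$. By Kashin's inequality and Cauchy–Schwarz, $|u_t(\omega)|\ge\delta r_t/(2\sqrt n)$ for at least $\delta^2n/4$ values of $\omega$.

Choose $\omega_1,\dots,\omega_L$ uniformly at random, independently of each other and of $y$. Call $t$ *bad* if
$$|a_t(F)|>\frac2\delta L\sqrt n\,\max_j|u_t(\omega_j)| .$$
By Hoeffding's inequality, each $t$ is bad with probability at most
$$\mathbb P\big(|a_t(F)|>Lr_t\big)+(1-\delta^2/4)^L\le Ce^{-\varepsilon L},$$
with an absolute constant $\varepsilon>0$. Write $F=F_1+F_2$, where $F_2=\sum_{t\text{ bad}}a_t(F)z_t$.

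In a quasi-Banach space, a sum of $l$ unit vectors has quasi-norm at most $Cl^C$. Hence, by unconditionality,
$$\|F_1\|_Z\lesssim L^C\sqrt n\,N^\beta.$$
Likewise, since $r_t\le\sum_\omega|a_t(x_\omega)|$, the map $U\theta=\sum\theta_tr_tz_t$ has norm at most $N^C$ from $c_0$ into the Hilbert space. We have $|a_t(F)|\le\sqrt n\,r_t$. The little Grothendieck theorem, applied to the partial sums of $F_2$, gives
$$\mathbb E\|F_2\|^2\lesssim nN^{2C}e^{-\varepsilon L}.$$

Choose $L\asymp\log N$ so that this expectation is at most $1$. For large $N$, some outcome satisfies both (15) and $\|F_2\|\le2$. For that outcome,
$$(nN)^\alpha\sqrt n\lesssim\|F_1\|_{\mathcal A^\alpha_s}\lesssim(\log N)^C\sqrt n\,N^\beta .$$
Letting $N\to\infty$ gives $\alpha(1+d/\beta)\le\beta$, as claimed. $\square$

## References

[1] F. Albiac, J. L. Ansorena, P. M. Berná and P. Wojtaszczyk, Greedy approximation for biorthogonal systems in quasi-Banach spaces, *Dissertationes Math.* **560** (2021).

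[2] F. Albiac, J. L. Ansorena and P. Wojtaszczyk, Quasi-greedy bases in the spaces $\ell_p$ ($0<p<1$) are democratic, arXiv:2004.05206.

[3] K. I. Babenko, On conjugate functions, *Dokl. Akad. Nauk SSSR* **62** (1948), 157–160.

[4] M. Berasategui, P. M. Berná and A. García, Approximation spaces, greedy classes and Lorentz spaces, arXiv:2411.13678.

[5] R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, *Adv. Comput. Math.* **5** (1996), 173–187.

[6] T. Figiel and W. B. Johnson, Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant, *Israel J. Math.* **37** (1980), 92–112.

[7] M. Frazier and B. Jawerth, A discrete transform and decompositions of distribution spaces, *J. Funct. Anal.* **93** (1990), 34–170.

[8] G. Garrigós, E. Hernández and M. de Natividade, Democracy functions and optimal embeddings for approximation spaces, *Adv. Comput. Math.* **37** (2012), 255–283.

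[9] Y. Gordon and D. R. Lewis, Absolutely summing operators and local unconditional structures, *Acta Math.* **133** (1974), 27–48.

[10] R. Gribonval and M. Nielsen, Some remarks on non-linear approximation with Schauder bases, *East J. Approx.* **7** (2001).

[11] V. I. Gurariĭ and N. I. Gurariĭ, Bases in uniformly convex and uniformly smooth Banach spaces, *Izv. Akad. Nauk SSSR Ser. Mat.* **35** (1971), 210–215.

[12] W. B. Johnson and G. Schechtman, On subspaces of $L_1$ with maximal distances to Euclidean spaces, in: Proceedings of Research Workshop on Banach Space Theory (Iowa City, 1981), 83–96.

[13] N. J. Kalton, C. Leránoz and P. Wojtaszczyk, Uniqueness of unconditional bases in quasi-Banach spaces with applications to Hardy spaces, *Israel J. Math.* **72** (1990), 299–311.

[14] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* **41** (1977), 334–351.

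[15] A. M. Olevskii, Fourier Series with Respect to General Orthogonal Systems, Springer, Berlin, 1975.

[16] P. Oswald, Haar system as Schauder basis in Besov spaces: the limiting cases for $0<p\le1$, arXiv:1808.08156.

[17] A. Pietsch, Approximation spaces, *J. Approx. Theory* **32** (1981), 115–134.

[18] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique, Palaiseau.

[19] G. Pisier, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.* **49** (2012), 237–323.

[20] S. B. Stechkin, On absolute convergence of orthogonal series, *Dokl. Akad. Nauk SSSR* **102** (1955), 37–40.
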